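# From Biased Logs to Optimal Campaigns: What a Mailing Rule Can Teach Its Successor

Claude

*Autonomous unpublished manuscript*

A non-profit organization that wants a better mailing policy usually has only the records of its current one, and each record ends when the donor is dropped from the list. We determine how many such records are needed to learn an optimal policy for new donors. For every monotone mailing rule, the answer is governed by one curve: the probability that the rule retains a donor who exactly breaks even. We prove upper and lower bounds that match up to constant factors in the exponent, with no assumption on the number, sizes or separation of donor types. The upper bound holds even when the optimal policy takes actions that the logs never contain. For example, polynomially many logs of a purely greedy rule suffice, whereas a short unbiased pilot does not suffice at any size.

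**Key words:** fundraising, selection bias, offline policy learning, latent types, sample complexity

## 1. Introduction

We ask whether a non-profit organization can learn its best fundraising policy from the records it already has. Wang et al. (2024) model donors as having hidden types that determine their responses to annually repeated campaigns. They give one algorithm for an organization with unbiased data, and another that first mails every campaign to every donor for several periods. The second is needed because existing records are distorted by the incumbent rule, which at their partner organization is to mail those who gave within the past three years.

This obstacle is severe. A deterministic rule never reveals what a dropped donor would have done, so reweighting cannot repair its logs. General guarantees for offline policy learning require that the logs contain the actions of the optimal policy. Here the purpose of a new policy may be to keep the very donors whom the old one discards.

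We show that such logs often suffice, and we characterize when. Let $T$ be the horizon, and let $p_n$ be the smallest probability with which the incumbent rule keeps a break-even donor for $n$ periods. Let $D^\star(\varepsilon)$ be the number of logs needed to come within $\varepsilon$ of the optimal net revenue per donor, whatever the population. Our main result, Theorem 4, is that

$$
\ln D^\star(\varepsilon)\ \asymp\ \min_{\sqrt{T\lambda}\le n\le T}\Big\{\ln\frac1{p_n}+\frac{T}{n}\,\lambda\Big\},\qquad \lambda\asymp\ln\frac T\varepsilon .
$$

The first term is the price of selection, and the second is the price of extrapolating from $n$ periods to $T$. Maximum likelihood followed by planning attains the bound without knowing the rule. Three cases illustrate the formula.

- A greedy rule keeps a donor only while some campaign has paid for itself. It drops everyone who ignores the first period's letters, yet polynomially many of its logs suffice.
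- A recency rule with a fixed window requires $\exp(\Theta(\sqrt{T\ln T}))$ logs for $\varepsilon=1$. The requirement becomes polynomial once the window passes a threshold of order $\ln T$, which we locate up to an additive constant.
- An unbiased pilot much shorter than $\sqrt{T\ln T}$ periods cannot achieve $\varepsilon=1$ with any number of donors.

With one campaign, our benchmark is the unrestricted Bayes-optimal policy. With several, it is the best policy that never resumes a discontinued campaign. This class contains every explore-then-exploit policy that knows the types, and our upper bound also covers a wider class.

**Notation:** We write $[T]=\{1,\dots,T\}$. For a signed measure $\nu$, the total mass of $|\nu|$ is $\|\nu\|$. Costs $e_c$ always carry a subscript, and a bare $e$ is Euler's number. The relation $\asymp$ hides positive factors that do not depend on $T$, $\varepsilon$ or the mailing rule.

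## 2. Related Literature

Three lines of work bear on our question: direct mail, policy learning from logs, and extrapolation in mixture models.

### 2.1. Fundraising and Direct Mail

We take the donor model from Wang et al. (2024), whose guarantees rely on known donation distributions or on fresh exploration. Simester et al. (2006) optimize dynamic mailing policies from historical data, and Donkers et al. (2006) correct response models for earlier targeting decisions. These papers do not characterize the mailing rules from whose records an optimal policy can be learned.

### 2.2. Learning Policies from Logged Data

Methods for learning when to act, such as that of Nie et al. (2021), assume overlap between the logging policy and the candidate policies. Jin et al. (2022) weaken this to overlap with the optimal policy. Kilbertus et al. (2020) show that deterministic selection can otherwise block learning. Kwon et al. (2022) learn near-optimal policies for latent types without separation, but their learner chooses its own experiments. Our learner cannot experiment and may have no overlap with the optimal policy.

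That an outcome-dependent rule drops out of the likelihood is classical (Rubin 1976). Adusumilli et al. (2026) study empirical Bayes estimation from adaptively sampled units. Our concern is the value of policies that would continue where the data stop.

### 2.3. Extrapolation in Mixture Models

Girshick et al. (1946) and DeGroot (1959) study unbiased estimation under sequential binomial sampling, and Lemma 3(ii) is an identification argument of that kind. For records of equal length, Tian et al. (2017) and Vinayak et al. (2019) find optimal rates for estimating a mixing distribution. Lemma 5 is a relative of their bounds and of the extrapolation results of Orlitsky et al. (2016). Daskalakis et al. (2021) extrapolate smooth densities from truncated samples.

We borrow complex-analytic arguments for erasures from population recovery (Moitra and Saks 2013, Polyanskiy et al. 2017), and moment matching from functional estimation (Cai and Low 2011). To our knowledge, the characterization through the retention curve is new, as are the two lemmas that connect these tools to sequential decisions (Lemmas 4 and 7).

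## 3. Mailing Logs and Problem Definition

### 3.1. Donors and Mailing Rules

There are $C$ campaigns in each of $T$ periods. Donations lie in a finite set $\mathcal R\subset[0,1]$ containing $0$ and $1$, whose smallest positive element is $r_{\min}$. A letter of campaign $c$ costs $e_c$. We assume that any gift more than covers its letter, and fix $\alpha\in(0,1/2]$ with

$$\alpha\le e_c\le(1-\alpha)r_{\min}\qquad\text{for all }c .$$

A *type* $\theta=(q_c)_{c\in[C]}$ consists of one distribution on $\mathcal R$ per campaign, with means $r_c(\theta)$. The type space $\Theta$ has dimension $d=C(|\mathcal R|-1)$. A *population* $G$ is any probability measure on $\Theta$.

Given her type, a donor answers her $i$th letter of campaign $c$ with $X_{ci}\sim q_c$, independently over $c$ and $i$. We view $X$ as a table with one row per campaign. For $x\in\mathcal R^{C\times t}$, let $\bar x_c$ be the average of row $c$. For a signed measure $\nu$ on $\Theta$, put

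$$\nu_t(x)=\int\prod_{c\in[C]}\prod_{i\in[t]}q_c(x_{ci})\,d\nu(\theta).$$

A *mailing rule* sends a donor all campaigns for $\tau\le T$ periods and then drops her. The event $\{\tau\ge n\}$ is determined by the first $n-1$ columns of $X$ and an independent random seed. We assume throughout that the rule is *monotone*: raising an entry of $X$ never lowers $\tau$. The donor's *log* consists of her first $\tau$ columns.

The *retention curve* of the rule is

$$p_n=\min\{\mathbb P_\theta(\tau\ge n):\ r_c(\theta)\ge e_c\text{ for some }c\}.$$

It is nonincreasing in $n$. Erasing gifts cannot raise $\tau$, so the minimum is attained by a *marginal type*, which has $r_c(\theta)=e_c$ for one campaign and never gives to the others. With $\ln(1/0)=\infty$, define the nondecreasing function

$$\Psi(\gamma)=\min\Big\{\ln\frac1{p_n}+\frac{T\gamma}{n}:\ n\in[T],\ n\ge\min\{T,\sqrt{T\gamma}\}\Big\}.$$

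### 3.2. Campaign Problem and Performance Metric

A *policy* $\pi$ chooses, in each period, a set of campaigns for a new donor based on her responses so far. It may randomize. If it sends $N_c$ letters of campaign $c$, its expected net revenue is

$$V_\pi(G)=\int\sum_c\big(r_c(\theta)-e_c\big)\,\mathbb E_\theta[N_c]\,dG(\theta).\tag{1}$$

A difference in $V$ between two policies equals, up to sign, their difference in the per-donor regret of Wang et al. (2024).

A policy is *nested* if each period's set is contained in the previous one. Let $V^\star(G)$ be the largest value of a nested policy. For $C=1$ this is the optimum over all policies, since pausing yields no information.

A *learner* sees the logs of $D$ independent donors from $G$ and returns any policy $\hat\pi$. It may know the mailing rule. Let $D^\star(\varepsilon)$ be the least $D$ for which some learner guarantees

$$\mathbb E\big[V^\star(G)-V_{\hat\pi}(G)\big]\le\varepsilon\qquad\text{for every }G.\tag{2}$$

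The tolerance $\varepsilon$ applies to the total over all $T$ periods.

## 4. Campaigning from Biased Logs

Section 4.1 presents the algorithm, Section 4.2 states its guarantees, and Section 4.3 gives the intermediate results. Proofs are in Appendix A. Throughout this section, $\varepsilon\in(0,1]$ and $\lambda=\ln(3CT/\varepsilon)$.

### 4.1. Campaign Algorithm

Logs say little about long histories of plainly unprofitable donors, so we keep the new policy away from such histories. At the start of a period, let $t$ be the largest number of letters the donor has received from any one campaign. A policy is *guarded* if, for $t\ge1$, it sends a $(t+1)$st letter of any campaign only when some campaign $c$ with $t$ letters has average donation at least $e_c-\sqrt{\lambda/t}$.

In particular, a policy is guarded if it never sends a campaign whose own record has fallen below this confidence bound. Guarded policies may start and resume campaigns in response to other campaigns.

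**Lemma 1.** *For every nested policy $\pi$ there is a guarded policy $\pi'$ with $V_{\pi'}(G)\ge V_\pi(G)-\varepsilon/9$ for all $G$.*

> **Algorithm 1** (maximum likelihood with guarded planning)
>
> 1. Take $K$, $\varepsilon$, and logs $x^1,\dots,x^D$ of lengths $\tau_1,\dots,\tau_D$.
> 2. Among populations with at most $K$ types, let $\hat G$ maximize $\prod_i \hat G_{\tau_i}(x^i)$.
> 3. Return a guarded policy $\hat\pi$ that maximizes $V_\pi(\hat G)$.

### 4.2. Performance Analysis

**Theorem 1.** *There is a constant $A$, depending only on $\alpha$, $C$ and $|\mathcal R|$, such that the following holds for every monotone rule and every population. If $K=(T+1)^d$ and*

$$\ln D\ge A\,\Psi(A\lambda),$$

*then Algorithm 1 satisfies (2). Its expected value is also within $\varepsilon$ of that of the best guarded policy.*

For finitely many types, the dependence on all parameters can be made polynomial. Say that a rule *keeps regular givers* if, within the horizon, it never drops a donor who has given in every period. Every recency rule has this property.

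**Theorem 2.** *There is a constant $A$, depending only on $\alpha$, such that the following holds. Suppose that $G$ has at most $K$ types and that the monotone rule keeps regular givers. Then the conclusions of Theorem 1 hold for $G$ whenever*

$$D\ge\Big(\frac{KC|\mathcal R|T}{\varepsilon\,p_T}\Big)^{A}.$$

### 4.3. Analysis Strategy

Let $\mathsf L_G$ be the law of one log. The first step is a standard likelihood bound in the style of Wong and Shen (1995).

**Lemma 2.** *There is an absolute constant $A_0$ such that, if $G$ has at most $K$ types, $\delta\in(0,1)$ and $D\ge(KC|\mathcal R|T/\delta)^{A_0}$, then $\|\mathsf L_{\hat G}-\mathsf L_G\|\le\delta$ with probability at least $1-\delta$.*

The remaining steps are deterministic. Fix populations $G,G'$ with $\|\mathsf L_G-\mathsf L_{G'}\|\le\delta$ and put $\nu=G-G'$. Monotonicity first controls the tables that look clearly profitable, as well as all short tables.

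**Lemma 3.** *Suppose that $p_t>0$.*

*(i) With $a=\sqrt{\ln(2/p_t)/(2t)}$, we have $\sum_{x:\,\bar x_c\ge e_c+a}|\nu_t(x)|\le2\delta/p_t$ for every $c$.*

*(ii) We have $\|\nu_t\|\le3^{Ct}\delta/p_t$. If the rule keeps regular givers, then $\|\nu_t\|\le3^t\delta$.*

Part (ii) shows that the logs identify the value of every policy when $p_T>0$, but its bound is exponential in $T$. For guarded policies we only need to control

$$E_{t,c}(\Lambda)=\sum_{x\in\mathcal R^{C\times t}:\ \bar x_c\ge e_c-\sqrt{\Lambda/t}}|\nu_t(x)| .$$

This sum includes tables below the break-even line, which the logs may never contain. The next lemma reaches them at polynomial cost.

**Lemma 4.** *There is $A_1=A_1(\alpha,C)$ such that, if $\Lambda\ge1$, $p_t\ge e^{-\Lambda}$ and $\delta\le e^{-A_1\Lambda}$, then $E_{t,c}(\Lambda)\le e^{-\Lambda}$. If the rule keeps regular givers, $A_1$ depends only on $\alpha$.*

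The idea is to erase each gift with a small probability $z$. A table that looks marginal after erasure almost certainly looked profitable before, so the logs determine the probabilities of such tables. These probabilities are polynomials in $z$ that grow slowly in the complex plane, which lets us continue them back to $z=0$.

The next lemma extrapolates in time.

**Lemma 5.** *There is $A_2=A_2(C,|\mathcal R|)$ with the following property. Let $\mu$ be a signed measure on $\Theta$ with $\|\mu\|\le2$, let $\gamma\ge\ln(3T)$, and let $A_2\sqrt{T\gamma}\le m\le T$. If $\|\mu_m\|\le e^{-A_2T\gamma/m}$, then $\|\mu_T\|\le e^{-\gamma}$.*

Applying Lemma 5 to a localized version of $\nu$ gives the estimate behind Theorem 1.

**Proposition 1.** *There is $A_3=A_3(\alpha,C,|\mathcal R|)$ with the following property. Let $\gamma\ge\ln(3T)$, and let $n\in[T]$ satisfy $n=T$ or $n\ge A_3\sqrt{T\gamma}$. Suppose that $\Lambda=\ln(1/p_n)+T\gamma/n$ is finite and $\delta\le e^{-A_3\Lambda}$. Then $E_{t,c}(\gamma)\le e^{-\gamma}$ for all $t\in[T]$ and $c\in[C]$.*

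## 5. Limits of Campaigning from Biased Logs

This section shows that the bound of Theorem 1 is necessary for every individual rule. Proofs are in Appendix B.

### 5.1. Performance Analysis

**Theorem 3.** *There is a constant $A$, depending only on $\alpha$, such that the following holds for every monotone rule. If $\lambda_0=\ln(\sqrt T/\varepsilon)$ satisfies $A\le\lambda_0\le T$, then*

$$\ln D^\star(\varepsilon)\ge\Psi(\lambda_0/A)/A .$$

Here $\varepsilon$ may be as large as a constant multiple of $\sqrt T$. Standard bandit policies guarantee that order without any data (Lattimore and Szepesvári 2020). With too few logs, therefore, the worst-case loss improves by at most a constant factor.

Together, Theorems 1 and 3 give the main result.

**Theorem 4.** *There are constants $A$ and $T_0$, depending only on $\alpha$, $C$ and $|\mathcal R|$, such that for every monotone rule, every $T\ge T_0$ and every $\varepsilon\in[e^{-T/2},1]$,*

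$$\frac1A\,\Psi\Big(\frac\lambda A\Big)\ \le\ \ln D^\star(\varepsilon)\ \le\ A\,\Psi(A\lambda),\qquad\lambda=\ln\frac{3CT}{\varepsilon}.$$

### 5.2. Analysis Strategy

Fix $n$ and a marginal type that attains $p_n$. Its response probability $u$ lies in $[\alpha,1-\alpha]$. For $|s|\le\alpha/2$, let *type $s$* have response probability $u+s$ and the same distribution of positive gifts. A letter to type $s$ earns $\bar rs$ in expectation, where $\bar r\in[\alpha,1]$ is the mean positive gift.

Populations of these types with matching moments produce nearly identical logs.

**Lemma 6.** *Let $1\le J\le n$ and $\rho=(\alpha/4)\sqrt{J/n}$. If two populations on $[-\rho,\rho]$ share their first $J$ moments, the total variation distance between their log laws is at most*

$$2^{-J}\mathbb 1\{J<n\}+\sqrt{p_n}\,e^{J/32}.$$

Such populations can nevertheless require different policies.

**Lemma 7.** *There is $B=B(\alpha)\ge8/\alpha^2$ with the following property. Let $\ell\ge B$, $\Delta=\sqrt{\ell/T}\le\rho\le\alpha/2$, $J\ge1$ and $J\Delta/\rho\le\ell/B$. Then there are two populations on $[-\rho,\rho]$ with the same first $J$ moments such that every policy falls short of $V^\star$ by at least $\sqrt T e^{-B\ell}$ under one of them.*

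The proof first hides an unprofitable type behind a signed combination of profitable ones, which changes the optimal value. It then turns this difference in values into a conflict between policies, using a discrete form of the envelope argument of Milgrom and Segal (2002).

## 6. Discussion

Theorem 4 gives a simple test for whether existing records are adequate.

**Corollary 1.** *Given one monotone rule for each horizon $T$, the quantity $D^\star(1)$ is bounded by a polynomial in $T$ for all large $T$ if and only if there is $a\in(0,1]$ with $p_{\lceil aT\rceil}\ge T^{-1/a}$ for all large $T$.*

It also settles the three examples from the introduction.

**Corollary 2.** *In the range of Theorem 4, the following hold.*

*(i) (Greedy rule.) If a donor is kept while some campaign's cumulative donations cover its cumulative cost, then $\ln D^\star(\varepsilon)\asymp\lambda$.*

*(ii) (Recency rule.) If a donor is dropped after $L$ consecutive periods without a gift, then, with $e_{\min}=\min_ce_c$,*

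$$\ln D^\star(\varepsilon)\asymp\lambda+\sqrt{(1-e_{\min})^L\,T\lambda}.$$

*(iii) (Pilot.) If every donor is mailed for exactly $M<T$ periods, then $\ln D^\star(\varepsilon)\asymp T\lambda/M$ when $M\ge\sqrt{AT\lambda}$, and $D^\star(\varepsilon)=\infty$ when $M<\sqrt{T\lambda/A}$.*

By (ii), polynomially many recency logs suffice for $\varepsilon=1$ exactly when

$$L\ \ge\ \frac{\ln T-\ln\ln T}{-\ln(1-e_{\min})}-O(1).$$

For the design of data collection, this means that following a small and selected group of marginal donors for a long time can be worth more than following everyone briefly.

The results have limits. The constants are large, so they describe scaling and do not give practical sample sizes. We make no claim about running time. The extrapolation relies on responses being independent and stationary given the type, which excludes fatigue and attrition. For $C>1$, we do not determine the sample complexity of competing with arbitrary unguarded policies, which may keep sending a demonstrably unprofitable campaign to learn about others.

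## Appendix A: Proofs of the Results in Section 4

The published results F1–F4 used below are stated in Appendix D.

### A.1. Proofs of the Results in Sections 4.1 and 4.3

**Proof of Lemma 1.** Follow $\pi$, but stop permanently the first time it would violate the guard. Since $\pi$ is nested, this lowers $N_c$ only if, for some $t$, the first $t$ responses to $c$ average less than $e_c-\sqrt{\lambda/t}$. When $r_c(\theta)\ge e_c$, this has probability at most $Te^{-2\lambda}$ by Hoeffding's inequality. When $r_c(\theta)<e_c$, lowering $N_c$ can only increase (1). The loss is therefore at most $CT^2e^{-2\lambda}\le\varepsilon/9$. ∎

**Proof of Lemma 2.** A log $x$ of length $t$ has probability $f(x)G_t(x)$, where $f$ does not depend on $G$. Hence $\hat G$ maximizes the true likelihood.

Let $\eta=1/(D(K+CT|\mathcal R|))$. Round all weights and donation probabilities of a candidate $G'$ up to multiples of $\eta$. This gives a function $b\ge\mathsf L_{G'}$ on logs whose total mass is at most $(1+K\eta)(1+|\mathcal R|\eta)^{CT}\le e^{1/D}$. There are at most $(1+1/\eta)^{K(1+C|\mathcal R|)}$ such functions.

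If $\|\mathsf L_{G'}-\mathsf L_G\|>\delta$, then $\sum(b-\mathsf L_G)^+\ge\delta/2$. Cauchy–Schwarz gives $\sum(\sqrt b-\sqrt{\mathsf L_G})^2\ge\delta^2/32$, and so

$$\sum\sqrt{b\,\mathsf L_G}\le1+1/D-\delta^2/64 .$$

Such a $G'$ can be the maximizer only if $\prod_i\sqrt{b(x^i)/\mathsf L_G(x^i)}\ge1$. By Markov's inequality and a union bound, the failure probability is at most

$$(1+1/\eta)^{K(1+C|\mathcal R|)}\exp(1-D\delta^2/64).$$

This is at most $\delta$ when $A_0$ is large. ∎

**Proof of Lemma 3.** Let $\sigma_t(x)$ be the probability, over the seed, that $\tau\ge t$ when the first $t$ columns are $x$. The event that $\tau\ge t$ and these columns equal $x$ can be read from the log. Thus

$$\sum_x\sigma_t(x)|\nu_t(x)|\le\delta .$$

The measure $\nu_t$ is invariant under permutations within each row. We may therefore replace $\sigma_t$ by its average $\bar\sigma_t$ over these permutations. The function $\bar\sigma_t$ is monotone, and $\mathbb E_\theta\bar\sigma_t(X)=\mathbb P_\theta(\tau\ge t)$.

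*(i)* Let $\bar x_c\ge e_c+a$, and let $F$ be the empirical distribution function of row $c$ of $x$. Consider the type that gives only to campaign $c$, with distribution function $\min\{1,F+a\}$ on $[0,1]$. Its mean is at least $\bar x_c-a\ge e_c$.

By F1, with probability at least $1-p_t/2$, the empirical distribution function of $t$ responses of this type is at least $F$ everywhere. (Where $F+a\ge1$, it equals $1$ almost surely.) On this event the sorted rows of $X$ lie below those of $x$, so $\bar\sigma_t(X)\le\bar\sigma_t(x)$. It follows that $p_t\le\bar\sigma_t(x)+p_t/2$, which proves (i).

*(ii)* Let $t'\le t$. A table with $t'$ columns and no zero in row $c$ dominates the table of the type that always gives $r_{\min}$ to $c$ and nothing else. Hence $\sigma_{t'}\ge p_{t'}\ge p_t$ on such tables.

For a set $S$ of table positions, define

$$m(S)=\sum_{y\in(\mathcal R\setminus\{0\})^S}|\nu_t(X_S=y)| .$$

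Then $m(\emptyset)=0$. For nonempty $S$, move its positions to the front of each row, and let $t'$ be the largest number of them in one row. Each event $\{X_S=y\}$ is then a union of tables with $t'$ columns and no zero in that row. These events are disjoint, so $m(S)\le\delta/p_t$.

Now expand every zero entry of a table by $\mathbb 1\{X_{ci}=0\}=1-\sum_{r\neq0}\mathbb 1\{X_{ci}=r\}$. This yields

$$\|\nu_t\|\le\sum_{S\subseteq S'}m(S')\le3^{Ct}\delta/p_t .$$

If the rule keeps regular givers, then $\sigma_{t'}=1$ on tables without an all-zero column. The same expansion, with columns in place of entries, gives $3^t\delta$. ∎

**Proof of Lemma 4.** Put $b=\sqrt{\Lambda/t}$. We choose a constant $b_0=b_0(\alpha)\le\alpha^3/2048$ below. If $b>b_0$, then $t<\Lambda/b_0^2$, and Lemma 3(ii) gives the claim for large $A_1$. This is the only place where $C$ enters.

Suppose that $b\le b_0$. The number $a$ in Lemma 3(i) is at most $b$, so

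$$\sum_{x:\,\bar x_c\ge e_c+b}|\nu_t(x)|\le2e^{\Lambda}\delta.\tag{3}$$

Let $\varphi(x)=\operatorname{sign}(\nu_t(x))\,\mathbb 1\{|\bar x_c-e_c|\le b\}$. For $z\in\mathbb C$, let $P_{\theta,z}$ be the product measure on tables obtained by replacing $q_c$ with $(1-z)q_c$ plus mass $z$ at zero. Define the polynomial

$$g(z)=\int\sum_x\varphi(x)P_{\theta,z}(x)\,d\nu(\theta).$$

By (3), $E_{t,c}(\Lambda)\le g(0)+2e^\Lambda\delta$. Put $h=8b/\alpha$, so that $4h\le\alpha^2/64$.

*Step 1: $g$ is small on $[h,2h]$.* For such $z$,

$$g(z)=\sum_x\nu_t(x)\,\mathbb E\varphi(x^z),$$

where $x^z$ is obtained by erasing each entry of row $c$ independently with probability $z$. Tables with $\bar x_c\ge e_c+b$ are covered by (3), and those with $\bar x_c<e_c-b$ contribute nothing.

For any other table, the total erased amount $Y$ has mean at least $ht(e_c-b)\ge4bt$, while $\varphi(x^z)\ne0$ requires $Y\le2bt$. By the multiplicative Chernoff bound, this has probability at most $e^{-\mathbb EY/8}\le e^{-bt/2}\le e^{-\Lambda/(2b_0)}$. Hence

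$$\max_{[h,2h]}|g|\le2\big(e^\Lambda\delta+e^{-\Lambda/(2b_0)}\big).$$

*Step 2: $g$ is moderate on $|z|\le4h$.* Fix $\theta$, and let $u=1-q_c(0)$ and $w=1-u+zu$. Then $\|P_{\theta,z}\|=Z^t$, where $Z=|1-z|u+|w|$.

If $u\le1-\alpha/4$, then $\operatorname{Re}w\ge\alpha/8$. Apply the inequality $|v|\le\operatorname{Re}v+(\operatorname{Im}v)^2/(2\operatorname{Re}v)$, valid for $\operatorname{Re}v>0$, to $v=w$ and $v=1-z$. It gives $Z\le1+5|z|^2/\alpha$, and therefore $Z^t\le\exp(5120\Lambda/\alpha^3)$.

If $u>1-\alpha/4$, then $1\le Z\le1+2|z|$ and $|w|/Z\le3\alpha/8$. On the support of $\varphi$, the fraction of nonzero entries in row $c$ is at most $(e_c+b)/r_{\min}\le1-\alpha/2$. Hoeffding's inequality for the probability measure $|P_{\theta,z}|/Z^t$ gives

$$\sum_x|\varphi(x)P_{\theta,z}(x)|\le\exp\big(2|z|t-\alpha^2t/32\big)\le1 .$$

Combining the two cases, $|g(z)|\le2\exp(5120\Lambda/\alpha^3)$.

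*Step 3.* By F2,

$$g(0)\le2\big(e^\Lambda\delta+e^{-\Lambda/(2b_0)}\big)^{\kappa}\exp(5120\Lambda/\alpha^3).$$

Choose $b_0$ small and then $A_1$ large. Since $\Lambda\ge1$, both $g(0)$ and $2e^\Lambda\delta$ are then at most $e^{-\Lambda}/2$. ∎

**Proof of Lemma 5.** Let $U$ be the uniform distribution on $\Theta$, and put $\eta=e^{-\gamma}/(8CT)$. Obtain $\tilde\mu$ from $\mu$ by replacing $\theta$ with $(1-\eta)\theta+\eta\theta'$, where $\theta'\sim U$.

On tables, this operation draws $\theta'$ and resamples each entry from it with probability $\eta$. That is a Markov kernel, so $\|\tilde\mu_m\|\le\|\mu_m\|$. Moreover, $\|\tilde\mu_T-\mu_T\|\le4CT\eta=e^{-\gamma}/2$, and $\tilde\mu$ has a density $f$ with respect to $U$ satisfying $|f|\le2\eta^{-d}$.

Decompose $f=\sum_jf_j$ into orthogonal polynomials of degrees $j=(j_1,\dots,j_C)$ on the $C$ simplices, and let $\omega_t(j)=\prod_c\omega_t(j_c)$ with $\omega_t$ as in F3. Under $U_t$, the counts of each amount in each row are uniformly distributed over $Y_t\le(t+1)^d$ possibilities $y$. Applying F3 in each coordinate gives

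$$\sum_j\omega_t(j)\|f_j\|_2^2=Y_t\sum_y\tilde\mu_t(y)^2 .$$

Tables with equal counts have equal mass, so

$$\|\tilde\mu_t\|^2\le\sum_j\omega_t(j)\|f_j\|_2^2\le(t+1)^d\|\tilde\mu_t\|^2 .$$

Let $k=|\mathcal R|-1$ and $J\le m/2$. The product formula in F3 gives $\omega_m(j)\ge\exp(-2CJ(J+k)/m)$ when all $j_c\le J$, and $\omega_T(j)\le\exp(-J^2/(2T))$ otherwise. Since also $\omega_T\le1$,

$$\|\tilde\mu_T\|^2\le e^{2CJ(J+k)/m}(T+1)^d\|\mu_m\|^2+4\eta^{-2d}e^{-J^2/(2T)} .$$

As $\gamma\ge\ln(3T)$, some integer $J=O(\sqrt{T\gamma})$ makes the second term at most $e^{-2\gamma}/8$. For large $A_2$, this $J$ is at most $m/2$, and the first term is also at most $e^{-2\gamma}/8$. Hence $\|\tilde\mu_T\|\le e^{-\gamma}/2$, and the claim follows. ∎

**Proof of Proposition 1.** For $t\le n$, apply Lemma 4, using $p_t\ge p_n$ and $\Lambda\ge\gamma$.

Let $t>n$. Then $n\ge A_3\sqrt{T\gamma}$, and $m=\lfloor n/2\rfloor\ge n/3$. Let $\chi(\theta)$ be the probability that $m$ responses to campaign $c$ average at least $e_c-5\sqrt{\gamma/m}$, and put $\mu=\chi\nu$. For every $\theta$,

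$$(1-\chi(\theta))\;\mathbb P_\theta\big(\bar X_c\ge e_c-\sqrt{\gamma/t}\big)\le e^{-8\gamma},$$

where $\bar X_c$ averages $t$ responses. Indeed, Hoeffding's inequality bounds the first factor if $r_c(\theta)\ge e_c-3\sqrt{\gamma/m}$, and the second otherwise. Thus

$$E_{t,c}(\gamma)\le\|\mu_T\|+2e^{-8\gamma}.\tag{4}$$

Next, $\|\mu_m\|$ is at most the $|\nu_{2m}|$-mass of the tables in which the second half of row $c$ averages at least $e_c-5\sqrt{\gamma/m}$. Let $Q=\max\{200,12A_2+4\}$ and split these tables in two groups.

Those with $\bar x_c\ge e_c-\sqrt{Q\Lambda/(2m)}$ have mass at most $e^{-Q\Lambda}$ by Lemma 4, provided that $A_3\ge QA_1$. In the others, the average of the second half exceeds that of the first by at least $\sqrt{Q\Lambda/(2m)}$. Under every type, this has probability at most $e^{-Q\Lambda/2}$ by Hoeffding's inequality. Since $T\gamma/m\le3\Lambda$,

$$\|\mu_m\|\le3e^{-Q\Lambda/2}\le e^{-2A_2T\gamma/m}.$$

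For large $A_3$, Lemma 5 applies with $2\gamma$ in place of $\gamma$. Then (4) gives $E_{t,c}(\gamma)\le e^{-2\gamma}+2e^{-8\gamma}\le e^{-\gamma}$. ∎

### A.2. Proofs of the Results in Section 4.2

**Proof of Theorem 1.** Logs and values depend on $G$ only through the law of the counts in $T$ columns, which take at most $(T+1)^d$ values. By Carathéodory's theorem, we may assume that $G$ has at most $K$ types.

Put $\gamma=4\lambda$, and let $n$ attain $\Psi(A\lambda)$, which we may assume finite. For large $A$, this $n$ is admissible in Proposition 1, and $\gamma\le\Lambda\le\Psi(A\lambda)$. Take $\delta=e^{-A_3\Lambda}$, with $A_3\ge1$. Since $\ln K=O(\lambda)$, Lemma 2 applies for large $A$. With probability at least $1-\delta$, the measure $\nu=G-\hat G$ therefore satisfies $E_{t,c}(4\lambda)\le e^{-4\lambda}$ for all $t$ and $c$.

Fix a guarded policy $\pi$ and condition on its random seed. Let $\varphi_t$ be its net revenue, multiplied by the indicator that $\max_cN_c=t$. This is a function of the first $t$ columns, and $|\varphi_t|\le CT$.

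If $\varphi_t(x)\ne0$ and $t\ge2$, the guard was passed after $t-1$ letters. Some row $c$ therefore satisfies

$$t\bar x_c\ge(t-1)e_c-\sqrt{\lambda(t-1)}\ge te_c-2\sqrt{\lambda t}.$$

The resulting bound on $\bar x_c$ is trivial for $t=1$. Consequently,

$$|V_\pi(G)-V_\pi(\hat G)|\le CT\sum_{t,c}E_{t,c}(4\lambda)\le C^2T^2e^{-4\lambda}\le\varepsilon/81 .$$

So $\hat\pi$ is within $2\varepsilon/81$ of the best guarded policy on this event. The complementary event contributes at most $2CT\delta\le2\varepsilon/81$ to the expected loss. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Take $\Lambda=\ln(1/p_T)+4\lambda$ and $\delta=e^{-A_1\Lambda}$, where $A_1\ge1$ now depends only on $\alpha$. For large $A$, Lemma 2 applies. On its event, Lemma 4 gives $E_{t,c}(4\lambda)\le e^{-4\lambda}$ for all $t$ and $c$. The rest of the preceding proof is unchanged. ∎

## Appendix B: Proofs of the Results in Section 5

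For the types of Section 5.2, all other campaigns lose money and reveal nothing. We may therefore restrict attention to policies that use only the one campaign. A policy that sends $N\le T$ letters has value $\bar rs\,\mathbb E_sN$ at type $s$, and $V^\star$ is the optimum over all policies. Likelihood ratios between these types depend only on the response indicators.

**Proof of Lemma 6.** Let $\nu$ be the difference of the two populations. Over $n$ letters with response indicators $I_i$, the likelihood ratio of type $s$ to type $0$ is $\prod_i(1+sW_i)$, where $W_i=(I_i-u)/(u(1-u))$. Under type $0$, the $W_i$ are independent and centered, with variance at most $2/\alpha$. Expanding the product and using orthogonality,

$$\|\nu_n\|^2\le\sum_{j=J+1}^n\binom nj\Big(\frac2\alpha\Big)^j\Big(\int s^jd\nu\Big)^2\le4\sum_{j=J+1}^n\Big(\frac e{16}\Big)^j\le4\cdot4^{-J}\,\mathbb 1\{J<n\}.$$

Logs shorter than $n$ thus contribute at most $2\cdot2^{-J}\mathbb 1\{J<n\}$ to the norm of the difference of the log laws. For the remaining logs, Cauchy–Schwarz gives

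$$\mathbb P_s(\tau\ge n)\le\sqrt{p_n}\,(1+2\rho^2/\alpha)^{n/2}\le\sqrt{p_n}\,e^{J/32},$$

so they contribute at most twice this amount. Total variation distance is half the norm. ∎

**Proof of Lemma 7.** Write $\mathbf 1_{-\Delta}$ for the unit point mass at type $-\Delta$.

*Step 1: hiding an unprofitable type.* For a real polynomial $P$ of degree at most $J$, put

$$|P|_*=\max_{|s|\le\rho}\frac{|P(s)|}{|s|+\Delta}.$$

By F4, $|P(s)|\le(|s|+\Delta)\,|P|_*\,|\phi(s/\rho)|^J$ for all real $s$. The function $P(z)/((z+i\Delta)\phi(z/\rho)^J)$ is analytic in the upper half-plane and vanishes at infinity. Its boundary values are at most $\sqrt2|P|_*$ in modulus. The maximum principle and conjugate symmetry give

$$|P(z)|\le9\Delta\, e^{5J\Delta/\rho}|P|_*\qquad\text{for }|z|\le5\Delta .$$

Apply F2 to $z\mapsto P(z-\Delta)$ with $h=\Delta$. Then use $a^\kappa b^{1-\kappa}\le\beta^{-1/\kappa}a+\beta b$, valid for $\beta\in(0,1)$, with $\beta=e^{-5J\Delta/\rho}/288$. For large $B$ we have $\beta^{-1/\kappa}\le e^{\ell/8}$, so

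$$|P(-\Delta)|\le e^{\ell/8}\max_{[0,\Delta]}|P|+\frac{\Delta}{32}|P|_* .$$

By the Hahn–Banach and Riesz theorems, there are signed measures $\mu$ on $[0,\Delta]$ and $\xi$ on $[-\rho,\rho]$ such that, for all these $P$,

$$P(-\Delta)=\int P\,d\mu+\int P\,d\xi,\qquad\|\mu\|\le e^{\ell/8},\qquad\int(|s|+\Delta)\,d|\xi|\le\frac\Delta{32}.$$

The positive measures

$$H_+=\mathbf 1_{-\Delta}+\mu^-+\xi^-,\qquad H_-=\mu^++\xi^+$$

therefore have equal moments of orders $0,\dots,J$.

*Step 2: the optimal values differ.* Normalize values by $v_\pi(s)=s\,\mathbb E_sN/(T\Delta)$, and put $w(H)=\max_\pi\int v_\pi\,dH$. Always mailing has the same value $m_1=\int(s/\Delta)\,dH_\pm$ under both measures. The only unprofitable types in $H_-$ come from $\xi^+$, so $w(H_-)\le m_1+1/32$.

Under $H_+$, consider the policy that sends $\lceil T/2\rceil$ letters and stops if the response frequency is below $u-\Delta/2$. Otherwise it mails to the end. We compare it with always mailing, using Hoeffding's inequality. It gains at least $(1-e^{-\ell/4})/3$ on $\mathbf 1_{-\Delta}$, loses at most $e^{\ell/8}e^{-\ell/4}$ on $\mu^-$, and loses at most $1/32$ on $\xi^-$. For large $B$,

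$$w(H_+)-w(H_-)\ge1/4 .$$

*Step 3: adding unprofitable donors removes the difference.* Put $H^j_\pm=H_\pm+(j/16)\mathbf 1_{-\Delta}$ and $d_j=w(H_+^j)-w(H_-^j)$. Let $j^\star=\lceil128e^{18\ell/\alpha}\rceil$.

For $s\in[0,\Delta]$, the $\chi^2$-divergence of one response of type $s$ from one of type $-\Delta$ is at most $16\Delta^2/\alpha$. For any policy, with $y=\mathbb E_{-\Delta}N/T$, Cauchy–Schwarz thus gives $\mathbb E_sN/T\le e^{8\ell/\alpha}\sqrt y$. Hence

$$\int v_\pi\,dH_+^{j^\star}\le\frac1{32}+e^{9\ell/\alpha}\sqrt y-\frac{j^\star}{16}y\le\frac1{16}.$$

Never mailing has value zero, so $w\ge0$ and $d_{j^\star}\le1/16$.

*Step 4: some intermediate pair has no common good policy.* Let $\zeta=1/(17j^\star)$. Suppose that for each $j\in\{0,\dots,j^\star\}$ some policy $\pi_j$ is within $\zeta$ of optimal for both $H^j_+$ and $H^j_-$. Put $y_j=-v_{\pi_j}(-\Delta)\in[0,1]$. Evaluating $\pi_j$ on $H_+^{j+1}$ and $\pi_{j+1}$ on $H_-^j$ gives

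$$w(H_+^{j+1})\ge w(H_+^j)-\zeta-\frac{y_j}{16},\qquad w(H_-^{j})\ge w(H_-^{j+1})-\zeta+\frac{y_{j+1}}{16}.$$

Thus $d_{j+1}-d_j\ge-2\zeta+(y_{j+1}-y_j)/16$. Summing over $j$,

$$d_{j^\star}\ge\frac14-\frac2{17}-\frac1{16}>\frac1{16},$$

which contradicts Step 3.

So for some $j$, no policy is within $\zeta$ of optimal for both $H^j_\pm$. Divide these measures by their common mass, which is at most $j^\star$. Under one of the resulting populations, any given policy loses at least

$$\frac{\bar rT\Delta\zeta}{j^\star}\ge\frac{\alpha\sqrt{T\ell}}{17(j^\star)^2}\ge\sqrt Te^{-B\ell}$$

for large $B$. ∎

**Proof of Theorem 3.** Suppose that a learner satisfies (2) with $D$ logs.

*Step 1: a parametric bound.* Consider the populations concentrated at $\pm s$, where $s=8\varepsilon/(\alpha T)$. For large $A$, we have $s\le\alpha/2$. The logs and the new donor together involve at most $(D+1)T$ responses. Let $\mathrm{TV}$ be the total variation distance between the two laws of these responses.

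The two expected losses sum to at least $\alpha sT(1-\mathrm{TV})=8\varepsilon(1-\mathrm{TV})$, so $\mathrm{TV}>1/2$. Pinsker's inequality gives $16(D+1)Ts^2/\alpha>1/2$, that is, $D+1>\alpha^3e^{2\lambda_0}/2048$. Hence $\ln D\ge\lambda_0$ for large $A$.

*Step 2: parameters.* With $B$ from Lemma 7, put

$$\ell=\frac{\lambda_0}{2B},\qquad\gamma=\frac{\alpha^2\ell}{64B^2},\qquad\Psi=\Psi(\gamma).$$

For large $A$, we have $\ell\ge B$ and $\gamma\ge\lambda_0/A\ge1$. It suffices to show that $\ln D\ge\Psi/B'$ for a large constant $B'=B'(\alpha)$. By Step 1, we may assume that $\Psi>B'\gamma$. Define

$$y=\min\{\Psi/2,\sqrt{T\gamma}\},\qquad J=\lceil y\rceil,\qquad n=\lceil T\gamma/y\rceil .$$

Since $\gamma\le y\le\sqrt{T\gamma}$, we have $J\le n$, $\sqrt{T\gamma}\le n\le T$, $Jn\le4T\gamma$ and $J\le\Psi$. The definition of $\Psi$ gives $\ln(1/p_n)\ge\Psi-y\ge\Psi/2$.

Take $\rho$ as in Lemma 6 and $\Delta=\sqrt{\ell/T}$. Then

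$$J\Delta/\rho=(4/\alpha)\sqrt{Jn\ell/T}\le\ell/B .$$

The condition $\Delta\le\rho$ reads $J/n\ge16\ell/(\alpha^2T)$. If $J=n$, it follows from $\lambda_0\le T$ and $B\ge8/\alpha^2$. Otherwise $y=\Psi/2$, and it follows from $J/n\ge\Psi^2/(8T\gamma)$ when $B'$ is large.

*Step 3: testing.* Lemma 7 gives two populations such that every policy loses at least $\sqrt Te^{-B\ell}=\varepsilon e^{\lambda_0/2}>2\varepsilon$ under one of them. By Lemma 6, their log laws are within $2e^{-\Psi/5}$ in total variation.

Suppose that the two laws of all $D$ logs were within $1/2$. Their pointwise minimum would then have mass at least $1/2$. Losses are nonnegative for these populations, so averaging the learner's output over the normalized minimum would give one policy with loss at most $2\varepsilon$ under both. This is impossible.

Therefore $2De^{-\Psi/5}>1/2$, which gives $\ln D\ge\Psi/B'$ for large $B'$. If $\Psi=\infty$, then $J=n$ and $p_n=0$, so the log laws coincide and no finite $D$ suffices. ∎

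**Proof of Theorem 4.** For large $T_0$, the number $\lambda_0=\ln(\sqrt T/\varepsilon)$ satisfies the hypothesis of Theorem 3, and $\lambda_0\ge\lambda/3$. Combine Theorems 1 and 3, using that $\Psi$ is nondecreasing. We also take $T_0$ large enough that $\lambda\ge A$. ∎

## Appendix C: Proofs of the Results in Section 6

**Proof of Corollary 1.** For $\gamma\asymp\ln T$, we have $\Psi(\gamma)=O(\ln T)$ exactly when some $n$ satisfies $T/n=O(1)$ and $\ln(1/p_n)=O(\ln T)$. Apply Theorem 4, using that $p_n$ is nonincreasing. ∎

**Proof of Corollary 2.** *(i)* For a marginal type, the variables $X_{ci}-e_c$ are centered and bounded by $1$, with variance at least $\alpha^3$. Their sum $S$ over $T$ periods therefore satisfies

$$\mathbb P(S\ge0)\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}\ge\frac{\alpha^3}{16}.$$

When $S\ge0$, some cyclic shift of the sequence has only nonnegative partial sums. Hence $p_T\ge\alpha^3/(16T)$, and $\Psi(\gamma)\asymp\lambda$ for $\gamma\asymp\lambda$.

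*(ii)* A type with $r_c(\theta)\ge e_c$ for some $c$ gives in each period with probability at least $e_{\min}$, and this value is attained. So $p_n$ is the probability that $n-1$ Bernoulli$(e_{\min})$ trials contain no run of $L$ failures. Let $\beta=(1-e_{\min})^L$. Harris's inequality gives $p_n\ge(1-\beta)^n\ge e^{-n\beta/\alpha}$.

In a block of $2L$ trials, the $L$ events "success at position $i$, followed by $L$ failures", for $i\in[L]$, are disjoint. Their union has probability $Le_{\min}\beta\le1$. There are at least $n/(2L)-1$ disjoint blocks, so $\ln(1/p_n)\ge\alpha\beta n/2-1$.

For $\gamma\ge1$, the quantity $\Psi(\gamma)$ is thus of the order of the minimum of $\beta n+T\gamma/n$ over admissible $n$. That minimum is of order $\gamma+\sqrt{\beta T\gamma}$.

*(iii)* Here $p_n=\mathbb 1\{n\le M\}$. Hence $\Psi(\gamma)=T\gamma/M$ if $M\ge\sqrt{T\gamma}$, and $\Psi(\gamma)=\infty$ otherwise. ∎

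## Appendix D: Some Auxiliary Results

**F1** (Massart 1990). Let $\hat F$ be the empirical distribution function of $t$ independent draws from $F$. If $a>0$ and $e^{-2ta^2}\le1/2$, then $\mathbb P(\sup(F-\hat F)>a)\le e^{-2ta^2}$.

**F2** (two-constants theorem; Ransford 1995). There is an absolute constant $\kappa\in(0,1)$ such that, for every polynomial $g$ and every $h>0$,

$$|g(0)|\le\Big(\max_{[h,2h]}|g|\Big)^{\kappa}\Big(\max_{|z|\le4h}|g(z)|\Big)^{1-\kappa}.$$

Here $\kappa$ is the harmonic measure of $[1,2]$ at $0$ in $\{|z|<4\}\setminus[1,2]$.

**F3** (Derriennic 1985). Let $U$ be the uniform distribution on the $k$-dimensional probability simplex. Let $b_y(q)$ be the multinomial probability of counts $y$ in $t$ draws from $q$. The operator

$$f\mapsto\sum_y\frac{\int fb_y\,dU}{\int b_y\,dU}\,b_y$$

acts on the orthogonal polynomials of degree $j$ in $L^2(U)$ as multiplication by

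$$\omega_t(j)=\prod_{i=0}^{j-1}\frac{t-i}{t+k+1+i},$$

which is zero for $j>t$.

**F4** (Bernstein's lemma; Ransford 1995). Let $\phi(w)=w+\sqrt{w^2-1}$, with the branch for which $|\phi|\ge1$. Every polynomial $P$ of degree at most $J$ satisfies

$$|P(z)|\le|\phi(z/\rho)|^J\max_{[-\rho,\rho]}|P|\qquad\text{for all }z\in\mathbb C .$$

Moreover, $|\phi(w)|\le|w|+\sqrt{1+|w|^2}\le e^{|w|}$.
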